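\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}

\title{A short proof of the diffusion-map gradient expansion on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Almeida Gomez, Silva Neto and Zubelli
that a Gaussian average of $(y-x)(f(y)-f(x))$ over a submanifold of the
Euclidean space recovers the Riemannian gradient of $f$ at $x$. The proof writes
the increment of a function as the inner product of the chord $y-x$ with a
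tangent vector field, and then integrates by parts. It uses no normal
coordinates, no expansion of the distance or of the volume element, no parity
argument and no Gaussian moments. The original theorem has remainder
$O(t^{4\delta})$, where $t$ is the bandwidth and $\delta\in(1/2,1)$ is a
truncation exponent. Our argument gives the sharp remainder $O(t^4)$ for every
$\delta\in(0,1)$.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification:}
Primary: 41A60, 65D25; Secondary: 53B25, 62R30.

\section{Introduction}

Descent methods on a manifold need the gradient of the objective function. When
the manifold is known only through a cloud of points, this gradient has to be
inferred from function values, with no tangent spaces at hand. The learning
gradient approach does so by solving a regularized least-squares
problem~\cite{MWZ}. Almeida Gomez, Silva Neto and Zubelli~\cite{ASZ} proposed
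instead a closed formula built from the diffusion-map kernel, and applied it to
sphere packing and tomography. Their main result, Theorem~2.1 of Ref.~\cite{ASZ},
says that the formula converges to the Riemannian gradient and gives a rate. An
extension to differential forms appears in Ref.~\cite{AD}.

In this article, we give a simpler proof of that theorem. The original proof
follows the diffusion-map calculation of Coifman and Lafon~\cite{CL}. The theorem
can also be deduced from general expansions of Gaussian integral operators, such
as Lemma~8 of Ref.~\cite{CL} or Theorem~3.4 of Liou and Lu~\cite{LL}. These even
give a fourth-order remainder, so we claim no novelty for the order. However,
such a deduction only moves the work into the proof of the general expansion.
See Refs.~\cite{BP,BS,Kirwin} for related expansions.

The proofs that we know all compare the integral over the manifold with a
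Gaussian integral over $\R^d$. One chooses normal or graph coordinates and
expands the chord length and the volume element. One then bounds the errors made
by changing the kernel and the domain, expands the integrand, cancels the odd
terms and evaluates Gaussian moments. The numerator and the normalizing factor
are expanded separately. Laplace's method with the Morse
lemma~\cite[Chapter~IX]{Wong} makes the kernel exactly Gaussian, but it needs
that lemma, and it retains the expansion of the integrand, the cancellation and
the moments.

Our proof makes no such comparison. One lemma, proved by inverting a matrix,
writes $g(y)-g(x)=\langle y-x,V(y)\rangle$ with $V$ tangent to the manifold. A
second lemma, proved by the divergence theorem, converts the Gaussian average of
this increment into $t^2$ times the average of $\dv V$. Applying the pair twice
proves the theorem. Curvature never appears, the tangential and normal components
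are handled together, and the normalizing factor only needs a crude lower bound.

The ingredients are classical. In the flat case, the integration by parts is
Stein's identity~\cite{Stein}, which underlies gradient estimation by Gaussian
smoothing~\cite{NS}; the Riemannian estimator of Ref.~\cite{LBM} draws its
samples in a known tangent space. Our first lemma is a variant of Hadamard's
lemma~\cite[Lemma~2.1]{Milnor}, and its vector field is a tangential analogue of
a discrete gradient~\cite{Gonzalez}. Dividing by the derivative of the phase and
integrating by parts is a standard device in the method of stationary
phase~\cite[Section~7.7]{Hormander}. Integration by parts on a submanifold against
a primitive of the kernel is the basis of the point integral method~\cite{LSS}.
The conclusions of Ref.~\cite{ASZ} also record an integration by parts, which
plays no role in the proof given there. Our contribution is to combine these
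ideas into a complete proof that avoids the expansions listed above.

The rest of the paper has the following plan. Section~\ref{sec:dm} defines the
operator and states the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:sharp} discusses its sharpness and the effect of a sampling
density, and Section~\ref{sec:concl} concludes. The whole proof is contained in
Appendices~\ref{app:geom} and~\ref{app:proof}.

\section{Diffusion-Maps and the gradient operator}
\label{sec:dm}

In this section, we recall the operator of Ref.~\cite{ASZ}. Let $\M\subset\R^n$
be a smooth embedded submanifold of dimension $d\ge1$, with the induced metric
and volume measure $dy$. Smooth means $C^\infty$. The manifold may have a
boundary and need not be compact or orientable. Fix an interior point $x\in\M$
and an exponent $\delta\in(0,1)$, and write
\[
U(x,r)=\{y\in\M:\|y-x\|\le r\},\qquad
U_t=U(x,t^\delta),\qquad
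w_t(y)=e^{-\|y-x\|^2/(2t^2)}.
\]
For small $t>0$, the Markov normalization of the kernel $w_t$ defines the average
\begin{equation}\label{eq:avg}
E_t[g]=\frac1{d_t(x)}\int_{U_t}g\,w_t\,dy,
\qquad\text{where}\qquad
d_t(x)=\int_{U_t}w_t\,dy .
\end{equation}
The gradient operator is the vector of $\R^n$ given by
\begin{equation}\label{eq:P}
\overline P_tf(x)=E_t\big[(y-x)(f(y)-f(x))\big],
\end{equation}
where $y$ is the variable of integration. All estimates below refer to
$t\to0^+$, with constants that may depend on $\M$, $x$, $\delta$ and the
functions involved.

\begin{thm}\label{thm:main}
Let $x$ be an interior point of $\M$, let $f$ be smooth near $x$, and let
$0<\delta<1$. Then
\begin{equation}\label{eq:main}
\overline P_tf(x)=t^2\,\nabla f(x)+O(t^4),
\end{equation}
where $\nabla f$ denotes the Riemannian gradient. Consequently, the remainder is
$O(t^{4\delta})$, and $\overline P_tf(x)/t^2\to\nabla f(x)$.
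\end{thm}

For $1/2<\delta<1$, the last sentence is Theorem~2.1 of Ref.~\cite{ASZ}. We note
that the proof given there applies its Lemma~C.1 with $r=3$. This leaves an error
$O(t^3)$ after normalization, which is $O(t^{4\delta})$ only when $\delta\le3/4$.
For larger $\delta$, that argument needs one further cancellation. The proof in
Appendices~\ref{app:geom} and~\ref{app:proof} treats all values of $\delta$ at
once.

\section{Sharpness and sampling densities}
\label{sec:sharp}

In this section, we make two observations that are not needed for the proof of
Theorem~\ref{thm:main}. The first concerns its limits.

\begin{prop}
The remainder in Eq.~\eqref{eq:main} cannot be replaced by $o(t^4)$, and the
theorem fails for $\delta=1$.
\end{prop}

\begin{proof}
Take $\M=\R$, $x=0$ and $f(y)=y^k$. The substitution $y=tu$ gives
\[
\overline P_tf(0)=t^{k+1}\,
\frac{\int_{|u|\le t^{\delta-1}}u^{k+1}e^{-u^2/2}\,du}
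     {\int_{|u|\le t^{\delta-1}}e^{-u^2/2}\,du}.
\]
If $k=3$ and $\delta<1$, the quotient tends to $3$, whereas $f'(0)=0$. If $k=1$
and $\delta=1$, the quotient is a constant smaller than $1=f'(0)$.
\end{proof}

The second is that the leading term does not depend on the density from which the
points are drawn. This is known, see for instance Ref.~\cite{AD}, and here it
requires no new computation.

\begin{prop}
Let $q$ be smooth and positive near $x$. Theorem~\ref{thm:main} remains true if
$dy$ is replaced by $q\,dy$ in both integrals of Eq.~\eqref{eq:avg}.
\end{prop}

\begin{proof}
Replace $\dv V$ by $q^{-1}\dv(qV)$. Eqs.~\eqref{eq:product}, \eqref{eq:div}
and~\eqref{eq:vol} below hold for this operator and the measure $q\,dy$.
Appendix~\ref{app:proof} uses no other property of the divergence or of the
measure, apart from their smoothness.
\end{proof}

\section{Conclusions}
\label{sec:concl}

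The gradient expansion of Ref.~\cite{ASZ} follows from two integrations by parts
on the manifold itself. The first produces the gradient, and the second bounds
the remainder. The only geometric input is that increments of functions can be
represented by tangent fields paired with the chord. Our result concerns the
integral operator and smooth functions. We have not addressed the sampling error
or the nonsmooth objectives considered in the applications of Ref.~\cite{ASZ}.

\begin{thebibliography}{99}

\bibitem{AD} A.~Almeida Gomez and J.~Duque Franco,
\emph{Hodge Laplacians and Hodge diffusion maps}, arXiv:2504.07910, 2025.

\bibitem{ASZ} A.~Almeida Gomez, A.~J. Silva Neto, and J.~P. Zubelli,
\emph{A diffusion-map-based algorithm for gradient computation on manifolds and
applications}, arXiv:2108.06988, 2021.

\bibitem{BP} E.~Bae and W.~Polonik,
\emph{Kernel smoothing on manifolds}, arXiv:2601.16777, 2026.

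\bibitem{BS} T.~Berry and T.~Sauer,
\emph{Local kernels and the geometric structure of data}, arXiv:1407.1426, 2014.

\bibitem{CL} R.~R. Coifman and S.~Lafon,
\emph{Diffusion maps}, Appl. Comput. Harmon. Anal., 21 (2006), pp.~5--30.

\bibitem{Gonzalez} O.~Gonzalez,
\emph{Time integration and discrete Hamiltonian systems},
J. Nonlinear Sci., 6 (1996), pp.~449--467.

\bibitem{Hormander} L.~H\"ormander,
\emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{Kirwin} W.~D. Kirwin,
\emph{Higher asymptotics of Laplace's approximation}, arXiv:0810.1700, 2008.

\bibitem{Lee} J.~M. Lee,
\emph{Introduction to Smooth Manifolds}, 2nd ed., Springer, 2013.

\bibitem{LBM} J.~Li, K.~Balasubramanian, and S.~Ma,
\emph{Stochastic zeroth-order Riemannian derivative estimation and optimization},
arXiv:2003.11238, 2020.

\bibitem{LSS} Z.~Li, Z.~Shi, and J.~Sun,
\emph{Point integral method for solving Poisson-type equations on manifolds from
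point clouds with convergence guarantees},
Commun. Comput. Phys., 22 (2017), pp.~228--258.

\bibitem{LL} J.-M. Liou and C.-C. Lu,
\emph{Asymptotic expansion of the Gaussian integral operators on Riemannian
submanifolds of $\R^n$}, arXiv:2506.13238, 2025.

\bibitem{Milnor} J.~Milnor,
\emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{MWZ} S.~Mukherjee, Q.~Wu, and D.-X. Zhou,
\emph{Learning gradients on manifolds}, Bernoulli, 16 (2010), pp.~181--207.

\bibitem{NS} Y.~Nesterov and V.~Spokoiny,
\emph{Random gradient-free minimization of convex functions},
Found. Comput. Math., 17 (2017), pp.~527--566.

\bibitem{Stein} C.~M. Stein,
\emph{Estimation of the mean of a multivariate normal distribution},
Ann. Statist., 9 (1981), pp.~1135--1151.

\bibitem{Wong} R.~Wong,
\emph{Asymptotic Approximations of Integrals}, SIAM, 2001.

\end{thebibliography}

\begin{appendices}

\section{Facts from differential geometry}
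\label{app:geom}

We write $\partial_Vh$ for the derivative of a function $h$ along a tangent
vector field $V$. The Riemannian divergence satisfies the product rule
\begin{equation}\label{eq:product}
\dv(hV)=\partial_Vh+h\dv V .
\end{equation}
The divergence theorem~\cite[Chapter~16]{Lee} says that, if $D\subset\M$ is a
compact domain with smooth boundary and $X$ is a smooth tangent field, then
\begin{equation}\label{eq:div}
\int_D\dv X\,dy=0\qquad\text{whenever } X=0 \text{ on }\partial D .
\end{equation}

Let $\varphi$ be any parametrization of a neighborhood of $x$ by a ball centered
at $0\in\R^d$, with $\varphi(0)=x$, and let $J(v)$ be its $n\times d$ Jacobian
matrix. Near $0$, the map $\varphi$ is Lipschitz and its volume density is
bounded below. Hence there is $\kappa>0$ such that, for small $r$,
\begin{equation}\label{eq:vol}
\vol U(x,r)\ge\kappa\,r^d .
\end{equation}

\begin{lem}\label{lem:chord}
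For every function $g$ smooth near $x$, there is a smooth tangent vector field
$V$ near $x$ such that
\begin{equation}\label{eq:chord}
g(y)-g(x)=\langle y-x,V(y)\rangle .
\end{equation}
Moreover, $V(x)=\nabla g(x)$.
\end{lem}

\begin{proof}
By the fundamental theorem of calculus, $\varphi(v)-x=A(v)v$ and
$g(\varphi(v))-g(x)=v^Tb(v)$, where
\[
A(v)=\int_0^1J(sv)\,ds,\qquad b(v)=\int_0^1D(g\circ\varphi)(sv)^T\,ds
\]
are smooth. The $d\times d$ matrix $A^TJ$ equals the Gram matrix $J^TJ$ at $v=0$,
so it is invertible near $0$. Set
\[
V\circ\varphi=J\,(A^TJ)^{-1}\,b .
\]
This field is tangent because it lies in the range of $J$, and
$\langle Av,V\circ\varphi\rangle=v^Tb$ is Eq.~\eqref{eq:chord}. Differentiating
Eq.~\eqref{eq:chord} at $y=x$ gives $Dg(x)\xi=\langle\xi,V(x)\rangle$ for all
$\xi\in T_x\M$, that is, $V(x)=\nabla g(x)$.
\end{proof}

Since $\M$ is embedded, for small $r$ the set $U(x,r)$ is compact and lies in any
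prescribed neighborhood of $x$. Its boundary is the level set $\|y-x\|=r$, which
is smooth. Indeed, for $g=\frac12\|y-x\|^2$, Eq.~\eqref{eq:chord} reads
$g=\partial_Vg$, so $g$ has no critical point near $x$ other than $x$.

\section{Proof of the gradient expansion}
\label{app:proof}

\begin{lem}\label{lem:parts}
If a function $g$ and a tangent field $V$ are smooth near $x$ and satisfy
Eq.~\eqref{eq:chord}, then
\[
E_t[g]=g(x)+t^2E_t[\dv V]+O(t^4).
\]
\end{lem}

\begin{proof}
On $\partial U_t$, the kernel $w_t$ takes the constant value
$c_t=e^{-t^{2\delta-2}/2}$, so the field $(w_t-c_t)V$ vanishes there. Also,
\[
\partial_Vw_t=-t^{-2}\langle y-x,V\rangle\,w_t=-t^{-2}\,(g-g(x))\,w_t .
\]
Thus Eqs.~\eqref{eq:product} and~\eqref{eq:div} give, for small $t$, the exact
identity
\[
\int_{U_t}(g-g(x))\,w_t\,dy=t^2\int_{U_t}(w_t-c_t)\dv V\,dy .
\]
Divide by $d_t(x)$. It remains to bound the term containing $c_t$. Since
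$w_t\ge e^{-1/2}$ on $U(x,t)\subset U_t$, Eq.~\eqref{eq:vol} gives
$d_t(x)\ge e^{-1/2}\kappa\,t^d$. That term is therefore $O(t^{2-d}c_t)$, and
$c_t$ decays faster than every power of $t$ because $\delta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The average of a bounded function is bounded. Hence Lemmas~\ref{lem:chord}
and~\ref{lem:parts} show that every function $h$ smooth near $x$ satisfies
\begin{equation}\label{eq:first}
E_t[h]=h(x)+O(t^2).
\end{equation}
Let $V$ be the field that Lemma~\ref{lem:chord} associates with $f$. Fix
$a\in\R^n$ and put $\ell(y)=\langle a,y-x\rangle$. The function
$g=\ell\,(f-f(x))$ vanishes at $x$ and equals $\langle y-x,\ell V\rangle$.
Applying Lemma~\ref{lem:parts} to $g$ and $\ell V$, and then
Eq.~\eqref{eq:first} to $h=\dv(\ell V)$, we obtain
\[
\langle a,\overline P_tf(x)\rangle=E_t[g]
=t^2E_t[\dv(\ell V)]+O(t^4)
=t^2\dv(\ell V)(x)+O(t^4).
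\]
By Eq.~\eqref{eq:product}, $\dv(\ell V)=\langle a,V\rangle+\ell\dv V$, whose value
at $x$ is $\langle a,\nabla f(x)\rangle$. Letting $a$ run through a basis of
$\R^n$ proves Eq.~\eqref{eq:main}. The last assertions follow because
$t^4\le t^{4\delta}$ for $t\le1$.
\end{proof}

\end{appendices}
\end{document}
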